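# Sparse Random Projections of Exactly Minimal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $k^*(\epsilon,\delta)$ be the least dimension into which a data-oblivious random linear map can send $\mathbb R^d$, for every $d$, so that each squared length is preserved within $1\pm\epsilon$ with probability $1-\delta$. Suitably scaled Gaussian matrices attain $k^*$. Matrices with entries in $\{-1,0,+1\}$ were known to attain it up to a factor $1+o(1)$, provided their density is much larger than $\epsilon$. We prove that, for $\epsilon$ below an absolute constant and all $\delta\le 1/2$, such matrices attain $k^*$ *exactly*, after a rescaling of the output coordinates, and with density only $O(\epsilon)$. The reason is that both tails of the projected squared length lie strictly below the chi-square tails, for every input vector, over a range of thresholds that is optimal up to constants.

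## 1. INTRODUCTION

Two instruments sold with the same warranty need not be equally accurate. Likewise, two random projections that obey the same tail bound need not fail equally often.

Call a random $d\times k$ matrix $\Pi$ an *$(\epsilon,\delta)$-projection* if every unit row vector $\alpha\in\mathbb R^d$ satisfies
$$\Pr\big[\,\big|\,\|\alpha\Pi\|^2-1\big|>\epsilon\,\big]\le\delta .$$
Such matrices underlie the lemma of Johnson and Lindenstrauss [10]. Achlioptas [1] showed that their entries can be independent signs, or even independent variables that vanish two thirds of the time, with the same *bound* on $k$ as for Gaussian entries. That bound comes from Markov's inequality and is not tight. So it leaves open whether the simpler matrices actually need more coordinates.

The benchmark is known exactly. Let $Z$ be chi-square with $k$ degrees of freedom, and for $0<\epsilon<1$ put
$$t_0=k\,\frac{\operatorname{artanh}\epsilon}{\epsilon},\qquad t_\pm=(1\pm\epsilon)t_0,\qquad \delta^*(k,\epsilon)=\Pr\big[Z\notin[t_-,t_+]\big].$$
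A matrix of independent $N(0,1/t_0)$ entries fails with probability $\delta^*(k,\epsilon)$ on every unit vector. By a result of Skorski, no linear map does better in high dimension.

LEMMA 1.1 ([16]). *If $\delta<\delta^*(k,\epsilon)$, then for all large $d$ there is no $d\times k$ $(\epsilon,\delta)$-projection.*

Hence the least dimension that serves every $d$ is
$$k^*(\epsilon,\delta)=\min\{k:\ \delta^*(k,\epsilon)\le\delta\}.$$

### 1.1. Our contribution

We show that this very integer is attained by sparse matrices. We use the block construction of Kane and Nelson [11], which stacks copies of CountSketch [5].

Partition the $k$ columns into *blocks* of sizes $q_1,\dots,q_s\le q$. Independently for each row and each block, put a uniformly random sign in a uniformly random position of the block, and zeros in the other positions. Call the resulting $d\times k$ matrix $R$. Let $D$ be the diagonal matrix that multiplies the coordinates of block $b$ by $\sqrt{q_b}$.

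THEOREM 1.1. *There is an absolute constant $c_*>0$ with the following property. Let $0<\epsilon\le c_*$, $1\le q\le c_*/\epsilon$ and $\delta^*(k,\epsilon)\le1/2$, and let $\Pi=RD/\sqrt{t_0}$. Then for every $d$ and every unit vector $\alpha\in\mathbb R^d$,*
$$\Pr\big[\,\big|\,\|\alpha\Pi\|^2-1\big|>\epsilon\,\big]<\delta^*(k,\epsilon).$$
*In particular, for all $\epsilon\le c_*$, $0<\delta\le1/2$ and $d$, there is an $(\epsilon,\delta)$-projection of this form with exactly $k^*(\epsilon,\delta)$ columns and $O(\epsilon k^*)=O(\epsilon^{-1}\log(1/\delta))$ non-zero entries per row.*

For $q=1$, the matrix $R$ is the sign matrix of [1]. Theorem 1.1 follows from a comparison of tails with constant one.

THEOREM 1.2. *There are absolute constants $C_0,c_0>0$ with the following property. Let $\alpha$ be a unit vector, let $S=\|\alpha RD\|^2$, and suppose that*
$$C_0\,q\le|t-k|\le c_0\,k/q .$$
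*Then $\Pr[S\ge t]<\Pr[Z\ge t]$ if $t>k$, and $\Pr[S\le t]<\Pr[Z\le t]$ if $t<k$.*

In Section 7 we show that neither end of this range can be improved by more than a constant factor. We also show there that the second distribution of [1] does cost coordinates.

THEOREM 1.3. *For each $0<\epsilon<1$ there is $\eta>0$ such that the following holds for all small $\delta$. Suppose that a fixed scalar multiple of the $d\times k$ matrix with independent entries $+1,0,-1$, of probabilities $1/6,2/3,1/6$, is an $(\epsilon,\delta)$-projection for every $d$. Then $k\ge(1+\eta)k^*(\epsilon,\delta)$.*

**Database-friendliness.** A block is computed by giving each attribute a random sign and a random group, and summing within groups. We may take all blocks but one to have size $q$, so the final rescaling uses at most two distinct factors. The threefold saving of [1] becomes a saving of order $1/\epsilon$.

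**Pointsets.** With $\delta=2/n^{2+\beta}$, the union bound preserves all distances among $n\ge2$ points with probability $1-n^{-\beta}$. For $\epsilon\le c_*$, Theorem 1.1 gives the smallest dimension at which this per-vector guarantee is possible for all $d$.

**Scope.** Optimality here is among data-oblivious linear maps whose dimension does not depend on $d$. For a fixed $d$, orthogonal projections can do better than $\delta^*$. We have not computed $c_*$.

## 2. PREVIOUS WORK

Achlioptas [1] compares the even moments of each output coordinate with Gaussian moments. Skorski and Temperoni [18] refine this comparison for sign matrices. Garivier and Pilliat [8] extend the Gaussian dimension bound to all 1-sub-Gaussian entries of unit variance, and show that such entries have density at least $1/3$. Burr, Gao and Knoll [4] identify $4\epsilon^{-2}\log(1/\delta)$ as the asymptotically optimal dimension. Skorski [16] finds the best failure probability for every $d$ and $k$.

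Kane and Nelson [11] obtain density $O(\epsilon)$ in dimension $O(k^*)$. By a lower bound of Nelson and Nguyen [12], for small $\delta$ no construction of that dimension is sparser by more than a factor $O(\log(1/\epsilon))$. The closest result to Theorem 1.1 is due to Skorski [17]. For a variant of the Kane–Nelson matrix, he obtains dimension $(4+o(1))\epsilon^{-2}\log(2/\delta)$ when the ratio of the density to $\epsilon$ tends to infinity. We keep this ratio bounded and remove the error term altogether.

Comparisons of the tails themselves have been studied for dense signs, that is, for $q=1$. Pinelis [14] proved that $\Pr[S\ge t]<(2e^3/9)\Pr[Z\ge t]$ for all $t$. For $k=1$ the best constant is $3.178\ldots$ [2], and it can be replaced by $1+o(1)$ as $t\to\infty$ [15].

Our proof draws on classical ideas: Lindeberg's replacement method, exponential tilting, and Weyl differencing. The last is central to the $O(1/n)$ limit theorems for quadratic forms of Bentkus and Götze [3] and of Götze and Zaitsev [9], which also reduce characteristic functions to lattice point counts. To handle unequal weights we use a convexity device from Esseen's work on concentration functions [6].

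## 3. SOME INTUITION

No comparison that loses even a factor $1+o(1)$ can give Theorem 1.2, because $S$ converges to $Z$ as $\alpha$ spreads out. The distance from this limit is measured by
$$\tau=\sum_i\alpha_i^4 .$$

Since every row of $R$ has the same length, $S$ has variance $2k(1-\tau)$, against $2k$ for $Z$. At threshold $t$, this advantage is worth a shift of about $\tau|t-k|/2$.

On the other hand, $S$ is discrete. For $\alpha=d^{-1/2}(1,\dots,1)$ and equal blocks, it lives on a lattice with spacing of order $q/d=q\tau$. An unlucky threshold costs a shift of that order. The advantage should therefore win once $|t-k|$ is a large multiple of $q$, however small $\tau$ is. Far out in the tail, for $|t-k|\gg k/q$, repeated collisions between two heavy attributes reverse the comparison.

The main task is to show that no vector, whatever the arithmetic of its coordinates, has a discreteness cost of larger order than $q\tau$. This requires control of the characteristic function up to frequencies of order $1/(q\tau)$, without losing even a factor $\log(1/\tau)$.

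## 4. PRELIMINARIES AND THE SPHERICALLY SYMMETRIC CASE

### 4.1. Preliminaries

We write $a\lesssim b$ for $a\le Cb$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Fix a unit vector $\alpha$ and consider a block of size $m$. Its part of $\alpha R$ is $V=\sum_i\alpha_i\xi_i$, where the $\xi_i$ are independent and uniform on $\{\pm e_1,\dots,\pm e_m\}$. Put $X=\|V\|^2-1$ and $\rho=\sqrt{1-\tau}$. Then $S-k=\sum_bq_bX_b$, with independent summands.

Given the positions, $X$ is a quadratic polynomial in the signs with second moment at most $2\rho^2$. By Bonami's lemma [13], the fourth moment of such a polynomial is at most $81$ times the square of its second moment. Together with a direct computation and Cauchy–Schwarz, this gives
$$\mathbf EX=0,\qquad \mathbf EX^2=2\rho^2/m,\qquad \mathbf EX^4\lesssim\rho^4/m,\qquad \mathbf E|X|^3\lesssim\rho^3/m. \tag{1}$$

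Given the positions, the coordinates of $V$ are independent and sub-Gaussian, with variance proxies $v_l$ summing to at most $1$. Hence, both conditionally and unconditionally,
$$\mathbf Ee^{\theta\|V\|^2}\le(1-2\theta)^{-1/2}\qquad(0\le\theta<1/2), \tag{2}$$
since $\prod_l(1-2\theta v_l)\ge1-2\theta$. The same argument applies if some $\xi_i$ are deleted or replaced by $N(0,I_m/m)$ vectors.

We use three standard tools.

* *Berry–Esseen* [7, XVI.5]. For independent centered $Y_b$, the Kolmogorov distance between $\sum Y_b$ and the centered normal law of the same variance is $\lesssim\sum\mathbf E|Y_b|^3/(\sum\mathbf EY_b^2)^{3/2}$.
* *Esseen's inequality* [7, XVI.3]. Let two centered laws have characteristic functions $f,g$, and let the second have density at most $\mu$. For every $T>0$, their Kolmogorov distance is $\lesssim\int_{-T}^T|f-g|\,du/|u|+\mu/T$.
* *Selberg's majorant* [19]. For every compact interval $I$ and $T>0$, there is a continuous integrable $B_I\ge\mathbf 1_I$ with $\int(B_I-\mathbf 1_I)=2\pi/T$ whose transform $\int B_I(x)e^{-\mathrm iux}dx$ vanishes for $|u|\ge T$.

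Define
$$\Psi(z)=\mathbf Ee^{z(S-k)},\qquad \Gamma(z)=\mathbf Ee^{z(Z-k)}=e^{-kz}(1-2z)^{-k/2}.$$
Let $\Delta=t-k$, $h>0$ and $z=h+\mathrm iu$. We claim that
$$e^{h\Delta}\Pr[S\ge t]\le\frac1{2\pi}\int_{-T}^T\Psi(z)e^{-\mathrm iu\Delta}\frac{du}{z}+\frac1T\int_{-T}^T|\Psi(z)|\,du. \tag{3}$$
Indeed, the left side equals $\int_0^\infty he^{-hy}\nu([\Delta,\Delta+y])\,dy$, where $\nu(dx)=e^{hx}\Pr[S-k\in dx]$. Bound each $\nu(I)$ by $\int B_I\,d\nu$ and apply Fourier inversion. The transforms of $B_I$ and $\mathbf 1_I$ differ by at most $2\pi/T$, and integrating over $y$ gives (3).

For $h<0$, the same inequality holds for $\Pr[S\le t]$, with $-1/z$ in place of $1/z$. For $Z$ and $\Gamma$, when $k\ge3$ and $h<1/2$, Fourier inversion gives equality with $T=\infty$ and no second term.

### 4.2. The spherically symmetric case

For $|h|\le1/4$ we have
$$|\Gamma(h+\mathrm iu)|/\Gamma(h)\le(1+u^2)^{-k/4}, \tag{4}$$
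and the right side is at most $e^{-ku^2/8}$ when $|u|\le1$. Splitting the exponent into two halves shows that, for $k\ge16$ and $0<a\le1$,
$$\int_{|u|\ge a}\big(\sqrt k+k|u|\big)(1+u^2)^{-k/4}\,du\lesssim e^{-ka^2/16}. \tag{5}$$

For completeness we include the short proof of the lower bound.

**Proof of Lemma 1.1.** Fix a $d\times k$ matrix $\Pi$ with $d>k$, and let $\alpha$ be uniform on the sphere. Project $\alpha$ onto a $k$-dimensional subspace containing the columns of $\Pi$. The squared length $B$ of this projection is independent of its direction. So $\|\alpha\Pi\|^2$ is $B$ times an independent factor, and the probability of success is at most
$$\sup_{x>0}\Pr\big[(1-\epsilon)x\le dB\le(1+\epsilon)x\big].$$
As $d\to\infty$, the variable $dB$ converges to $Z$ in Kolmogorov distance. For $Z$, differentiation shows that the supremum is attained at $x=t_0$. Averaging over $\Pi$ gives a fixed $\alpha$ that fails with probability at least $\delta^*(k,\epsilon)-o(1)$. □

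**Proof of Theorem 1.1, given Theorem 1.2.** For $\epsilon\le1/2$ we have $\epsilon k/2\le|t_\pm-k|\le2\epsilon k$. The density of $Z$ on $[k/2,2k]$ is $O(k^{-1/2})$, so $\delta^*(k,\epsilon)\le1/2$ forces $\epsilon^2k\ge c$. Hence
$$\frac{c}{2c_*}\,q\le|t_\pm-k|\le2c_*\frac kq .$$
For small $c_*$, Theorem 1.2 applies at both $t_-$ and $t_+$, and we add the two inequalities. For the last assertion, take $k=k^*$, $q=\lfloor c_*/\epsilon\rfloor$ and $\lceil k/q\rceil$ blocks. □

## 5. TAIL BOUNDS

We need to compare $\Psi$ with $\Gamma$ both near the origin and far from it. The following two lemmas are proved in Section 6.

LEMMA 5.1. *There is an absolute constant $0<c_0\le1/200$ such that $\Psi=\Gamma e^{\Lambda}$ on the disc $|z|\le2c_0/q$. Here $\Lambda$ is analytic, is real on the real axis, and satisfies $\Lambda(0)=\Lambda'(0)=0$ and*
$$|\Lambda''(z)+2k\tau|\le k\tau\,\frac{q|z|}{2c_0}\le k\tau .$$

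From now on put
$$u_0=c_0/q,\qquad T=1/(100q\tau),\qquad M=k/q^2 .$$

LEMMA 5.2. *If $\tau\le1/100$, $M\ge16$ and $|h|\le u_0$, then*
$$\int_{u_0\le|u|\le T}|\Psi(h+\mathrm iu)-\Gamma(h+\mathrm iu)|\,\frac{du}{|u|}\lesssim\tau e^{-cM}\,\Gamma(h).$$

**Proof of Theorem 1.2.** Take $c_0$ from Lemma 5.1, and let $L=\Delta^2/k$. With $C_0\ge1$, the hypothesis gives $M\ge200$ and $L\le M$. We first choose an absolute constant $L_0\ge32$ that handles $L\ge L_0$, and then choose $C_0$ to handle $L<L_0$.

*Large deviations: $L\ge L_0$.* Let $h=\Delta/(2t)$, so that $|h|\le u_0$. Let $P$ and $J$ be the relevant tails of $S$ and $Z$ respectively, each multiplied by $e^{h\Delta}/\Gamma(h)$. We must show that $P<J$.

Tilting by $h$ turns $Z$ into $(t/k)Z$. Thus $J=\mathbf E[e^{-Y};\,Y\ge0]$, where $Y=\Delta(Z-k)/(2k)$. The density of $Z$ is at least $c/\sqrt k$ within $\sqrt{k/L}$ of $k$, so
$$J\ge c/\sqrt L. \tag{6}$$
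Put $\vartheta=\Psi(h)/\Gamma(h)$. Lemma 5.1 gives
$$\vartheta\le e^{-k\tau h^2/2}\le e^{-\tau L/32}. \tag{7}$$
If $\tau>1/100$, then Markov's inequality gives $P\le\vartheta$, which is less than $J$ when $L_0$ is large.

Suppose that $\tau\le1/100$. For $z=h+\mathrm iu$ with $|u|\le u_0$, Lemma 5.1 gives
$$|\Lambda(z)-\Lambda(h)|\le3k\tau|z||u|,\qquad \operatorname{Re}\big(\Lambda(z)-\Lambda(h)\big)\le\tfrac32k\tau u^2,$$
where the second bound uses that $\Lambda'(h)$ is real. By (4), therefore,
$$\frac{|\Psi(z)|}{\Gamma(h)}\le\vartheta e^{-ku^2/16},\qquad \frac{|\Psi(z)-\vartheta\Gamma(z)|}{\Gamma(h)\,|z|}\le3\vartheta k\tau|u|\,e^{-ku^2/16}. \tag{8}$$

Divide (3) by $\Gamma(h)$, and in its first integral substitute
$$\Psi\mathbf 1_{|u|\le T}=\vartheta\Gamma+(\Psi-\vartheta\Gamma)\mathbf 1_{|u|\le u_0}+(\Psi-\Gamma)\mathbf 1_{u_0<|u|\le T}+(1-\vartheta)\Gamma\mathbf 1_{|u|>u_0}-\Gamma\mathbf 1_{|u|>T}.$$
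The five terms contribute as follows.

* The first gives exactly $\vartheta J$.
* The second gives $O(\vartheta\tau)$, by (8).
* The third gives $O(\tau e^{-cM})$, by Lemma 5.2.
* The last two give $O((1-\vartheta+\tau)e^{-cM})$, by (4) and (5), since $1/u_0\lesssim\sqrt k$ and $1/T\lesssim\tau\sqrt k$.

For the second integral of (3), use (8) on $|u|\le u_0$, and use $|\Psi|/T\le|\Psi-\Gamma|/|u|+|\Gamma|/T$ elsewhere. It contributes $O(\vartheta\tau+\tau e^{-cM})$. Since $M\ge L$, we obtain
$$P-J\le-(1-\vartheta)J+C\big(\vartheta\tau+(1-\vartheta+\tau)e^{-cL}\big).$$
By (7), we have $1-\vartheta\ge\vartheta\tau L/32$ and $1-\vartheta\ge\tau/2$. Together with (6), these give
$$P-J\le(1-\vartheta)\big(-cL^{-1/2}+CL^{-1}+Ce^{-cL}\big),$$
which is negative when $L_0$ is large.

*Small deviations: $L<L_0$.* Let $Z'=k+\rho(Z-k)$, which has the same mean and variance as $S$. We claim that
$$\sup_x\big|\Pr[S\le x]-\Pr[Z'\le x]\big|\lesssim q\tau/\sqrt k. \tag{9}$$

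If $\tau=1$, both variables are constant and equal. If $1/100<\tau<1$, then (1) and Berry–Esseen put both within $O(q/\sqrt k)$ of the same normal law.

If $\tau\le1/100$, we apply Esseen's inequality. The characteristic function of $Z'-k$ is $\Gamma(\mathrm i\rho u)$, and
$$\frac{\partial}{\partial r}\log\Gamma(\mathrm iru)=-\frac{2kru^2}{1-2\mathrm iru}. \tag{10}$$
Let $|u|\le u_0$. By Lemma 5.1 and (10), both $\Psi(\mathrm iu)$ and $\Gamma(\mathrm i\rho u)$ have the form
$$\Gamma(\mathrm iu)\exp\big(k\tau u^2+O(kq\tau|u|^3)\big),$$
and both have modulus at most $e^{-ku^2/16}$. This range contributes
$$\lesssim kq\tau\int u^2e^{-ku^2/16}\,du\lesssim q\tau/\sqrt k .$$
For $|u|>u_0$, (10) gives $|\Gamma(\mathrm i\rho u)-\Gamma(\mathrm iu)|\le k\tau u^2(1+u^2)^{-k/4}$. By (5) and Lemma 5.2, this range contributes $O(\tau e^{-cM})=O(q\tau/\sqrt k)$. The density term in Esseen's inequality is $O(1/(T\sqrt k))$, of the same order. This proves (9).

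Finally, $1/\rho\ge1+\tau/2$. So the tail of $Z$ at $t$ exceeds that of $Z'$ by at least the probability that $Z$ lies between $k+\Delta$ and $k+(1+\tau/2)\Delta$. This probability is at least $c_1\tau|\Delta|/\sqrt k$, where $c_1>0$ depends only on $L_0$. It exceeds the error in (9) once $|\Delta|\ge C_0q$ with $C_0$ large. □

## 6. BOUNDS FOR A SINGLE BLOCK

For a block of size $m$, put
$$\phi(\lambda)=\mathbf Ee^{\lambda X},\qquad \phi^*(\lambda)=e^{-\lambda}(1-2\lambda/m)^{-m/2}.$$
The function $\phi^*$ is what $\phi$ becomes when every $\xi_i$ is replaced by an $N(0,I_m/m)$ vector. We have $\Psi(z)=\prod_b\phi_b(q_bz)$ and $\Gamma(z)=\prod_b\phi_b^*(q_bz)$.

We use three estimates. The factor $1/m$ in the first is what permits blocks as large as $c_*/\epsilon$.

LEMMA 6.1. *If $|\operatorname{Re}\lambda|\le1/16$, then $|\phi(\lambda)-\phi^*(\lambda)|\lesssim(\tau/m)\,|\lambda|^2(1+|\lambda|)^2$.*

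LEMMA 6.2. *If $\tau\le1/100$, $|x|\le1/100$ and $|y|\le1/(100\tau)$, then*
$$|\phi(x+\mathrm iy)|\le\phi(x)\exp\big(-c\min(y^2/m,1)\big).$$

LEMMA 6.3. *There is a function $H\ge0$, depending on $\alpha$ and $m$, such that for $|x|\le1/100$ and $1\le y\le1/\tau$,*
$$|\phi(x+\mathrm iy)|^{10}\lesssim(m/y)^5+H(y),\qquad\text{and}\qquad\int_1^{1/\tau}H(y)\,\frac{dy}y\lesssim m^3\tau .$$

We first deduce the lemmas of Section 5.

**Proof of Lemma 5.1.** On $|\lambda|\le1/16$, the function $\phi^*$ is bounded away from zero uniformly in $m$. By Lemma 6.1, $\log(\phi/\phi^*)$ is analytic and $O(\tau/m)$ on a disc of absolute radius. By (1), its Taylor series begins with $-\tau\lambda^2/m$. On a smaller disc, Cauchy's estimates give
$$\big(\log(\phi/\phi^*)\big)''(\lambda)=-\frac{2\tau}m\big(1+O(|\lambda|)\big).$$
Substitute $\lambda=q_bz$, sum over the blocks, and take $c_0$ small. Note that this choice also gives $\phi(x)\le\phi^*(x)$ for real $|x|\le c_0$. □

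**Proof of Lemma 5.2.** By conjugation we may assume $u_0\le u\le T$. Let $z=h+\mathrm iu$ and
$$a_b=\max\big(|\phi_b(q_bz)|,|\phi_b^*(q_bz)|\big)\big/\phi_b^*(q_bh).$$
Since $\phi_b^*(q_bh)\ge1$, telescoping gives
$$\frac{|\Psi(z)-\Gamma(z)|}{\Gamma(h)}\le\sum_b|\phi_b(q_bz)-\phi_b^*(q_bz)|\prod_{b'\ne b}a_{b'}. \tag{11}$$
By Lemma 6.1 and (2), the difference in the $b$th term is $\lesssim\min(\tau q_bq^2u^4,1)$.

Lemma 6.2, the inequality $\phi_b(q_bh)\le\phi_b^*(q_bh)$, and (4) with $q_b$ in place of $k$ give
$$a_b\le\exp\big(-c(q_b/q)\min(qu^2,1)\big).$$
So a product of all but at most eleven of the $a_b$ is $\lesssim\exp(-c\min(ku^2,k/q))$. Also $k/q\ge\sqrt k\ge q$, so $e^{-ck/q}$ absorbs any fixed powers of $k$ and $q$, at the cost of reducing $c$.

The range $u\le1$ therefore contributes
$$\lesssim\tau kq^2\int_{u_0}^1u^3\big(e^{-cku^2}+e^{-ck/q}\big)\,du\lesssim\tau e^{-cM}.$$

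For $u\ge1$, Lemma 6.3 and (4) give $a_b^{10}\lesssim u^{-5}+H_b(q_bu)$. There are at least $16$ blocks. In each term of (11), single out ten of the factors $a_{b'}$, and bound their product by the sum of their tenth powers. The term is then
$$\lesssim e^{-ck/q}\Big(\tau q^3u^{-1}+\sum_{b'}H_{b'}(q_{b'}u)\Big),$$
where the sum runs over these ten blocks. Integrating against $du/u$ and summing over $b$ gives $O(\tau kq^3e^{-ck/q})$, which is $O(\tau e^{-cM})$. □

**Proof of Lemma 6.1.** Replace the $\xi_i$ by independent $N(0,I_m/m)$ vectors one at a time. Consider the step in which $\xi$, with coefficient $a$, is replaced by $g$. Let $W$ be the sum of the other terms. Given $W$, the change is
$$e^{\lambda(\|W\|^2+a^2-1)}\big(\mathbf Ee^{\lambda Y'}-\mathbf Ee^{\lambda Y}\big),$$
where
$$Y=2a\langle W,\xi\rangle,\qquad Y'=2a\langle W,g\rangle+a^2(\|g\|^2-1).$$
Both variables are centered. Their second moments differ by $2a^4/m$, and their third moments by $(24a^4\|W\|^2+8a^6)/m^2$.

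To bound the Taylor remainders, note that $|Y|\le2\|W\|$ and $\mathbf EY^4\le16a^4\|W\|^4/m$. Also
$$(\mathbf EY'^8)^{1/2}\lesssim a^4(1+\|W\|)^4/m^2,\qquad \mathbf Ee^{|Y'|/8}\lesssim e^{\|W\|^2/8}.$$
Now use $|e^w-\sum_{j\le3}w^j/j!|\le|w|^4e^{|\operatorname{Re}w|}$, with Cauchy–Schwarz for $Y'$. The change is
$$\lesssim\frac{a^4}m\,|\lambda|^2(1+|\lambda|)^2\,(1+\|W\|)^4e^{\|W\|^2/8}.$$
By (2), the factor involving $W$ has bounded expectation. Summing over the steps completes the proof. □

For the remaining proofs, call an index $i$ *light* if $0<\alpha_i^2\le2\tau$, and call $\mu_I=\sum_{i\in I}\alpha_i^2$ the *mass* of a set $I$. By Markov's inequality, the light indices have total mass at least $1/2$.

**Proof of Lemma 6.2.** Assume $y\ne0$, and let $\mu=\min\big(1/5,\sqrt m/(48|y|)\big)$. Then $2\tau\le\mu$. Greedily choose disjoint sets $I,J$ of light indices with masses in $[\mu,\mu+2\tau]$. Write $V=V_I+V_J+V_K$, where $K$ is the set of remaining indices.

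Put $W=8y\langle V_I,V_J\rangle$. Its second moment $\omega=64y^2\mu_I\mu_J/m$ satisfies
$$c\min(y^2/m,1)\le\omega\le1/9 .$$
Conditioning on $V_J$ gives
$$\mathbf E\langle V_I,V_J\rangle^4\le\frac{3\mu_I^2}{m^2}\,\mathbf E\|V_J\|^4+\frac{\sum_I\alpha_i^4}{m}\,\mathbf E\|V_J\|_4^4 .$$
Here $\mathbf E\|V_J\|^4\le3\mu_J^2$ and $\mathbf E\|V_J\|_4^4\le3\mu_J^2/m+\sum_J\alpha_j^4$. Moreover $\sum_I\alpha_i^4\le\min(\mu_I^2,2\tau\mu_I)$, and likewise for $J$. Consequently
$$\mathbf EW^4\le12\omega^2+256y^2\tau^2\omega\le2\omega,$$
and so $\mathbf E(1-\cos W)\ge5\omega/12$.

Let $X_1,\dots,X_4$ be the four values of $\|\pm V_I\pm V_J+V_K\|^2-1$. Each is distributed as $X$, and in a suitable order $W=y(X_1-X_2-X_3+X_4)$. For every real $\theta$, the triangle inequality on the unit circle and Cauchy–Schwarz give
$$1-\cos W\le4\sum_j\big(1-\cos(yX_j-\theta)\big).$$

Let $N=\sum_j(X_j+1)=4(\|V_I\|^2+\|V_J\|^2+\|V_K\|^2)$. Then $e^{xX_j}\ge1-|x|(1+N)$ for each $j$, and
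$$\mathbf E[NW^2]\le4(3\mu_I+3\mu_J+\mu_K)\,\omega\le12\omega .$$
Taking $\theta=\arg\phi(x+\mathrm iy)$, we find
$$\begin{aligned}
\phi(x)-|\phi(x+\mathrm iy)|&=\mathbf E\big[e^{xX}\big(1-\cos(yX-\theta)\big)\big]\\
&\ge\frac1{16}\,\mathbf E\Big[\min_je^{xX_j}\,(1-\cos W)\Big]\ \ge\ \frac1{16}\Big(\frac5{12}-\frac{13}{200}\Big)\omega .
\end{aligned}$$
Since $\phi(x)\le2$, the lemma follows. □

**Proof of Lemma 6.3.** If $\tau>1/(100m)$, take $H=1$. So assume $\tau\le1/(100m)$.

*Step 1: reduction to one coordinate.* Condition on the positions. Some coordinate $Q$ of $V$ receives light indices of total mass at least $1/(2m)$. Split these into sets $I,J$, each of mass at least $1/(5m)$. By independence and (2), the other coordinates contribute a bounded factor. It remains to bound $|\mathbf Ee^{(x+\mathrm iy)Q^2}|$.

Write $e^{xQ^2}=\mathbf E_ge^{\sqrt{2x}\,gQ}$ with $g$ standard normal. For $x\le0$, this adds a linear term to the phase. For $x>0$ it biases the signs, keeping them independent, at the cost of a factor at most $e^{xg^2}$. The values $|g|>\tau^{-1/2}$ contribute $O(\tau)$. For the other values, $|\sqrt{2x}\,g\alpha_i|\le1/5$ for light $i$, so the two probabilities of each light sign have product at least $1/5$.

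It thus suffices to bound
$$F=\big|\tilde{\mathbf E}\,e^{\mathrm i(\eta Q+yQ^2)}\big|$$
uniformly over real $\eta$ and over such biased laws.

*Step 2: reduction to two weights.* Let $Q_I,Q_J$ be the parts of $Q$ coming from $I,J$. Put $w_j=\alpha_j^2/\mu_J$ for $j\in J$, and $w_i=\alpha_i^2/\mu_I$ for $i\in I$. For $j\in I\cup J$ put $A_j=1/(5\sqrt m\,|\alpha_j|)\ge1$. Let the $N_j$ be independent symmetrized Poisson variables with
$$\mathbf Ee^{\mathrm i\theta N_j}=e^{-A_j^2(1-\cos\theta)} .$$
By convexity of the exponential, and because $1/(5w_j)\ge A_j^2$,
$$|\tilde{\mathbf E}e^{\mathrm i\theta Q_J}|\le\exp\Big(-\frac15\sum_{j\in J}(1-\cos2\theta\alpha_j)\Big)\le\sum_{j\in J}w_j\,\mathbf Ee^{2\mathrm i\theta\alpha_jN_j}. \tag{12}$$
The same holds for $I$.

Let $Q_I'$ be an independent copy of $Q_I$. Cauchy–Schwarz, followed by two applications of (12), gives
$$\begin{aligned}
F^2&\le\tilde{\mathbf E}_{Q_I,Q_I'}\big|\tilde{\mathbf E}_{Q_J}e^{2\mathrm iy(Q_I-Q_I')Q_J}\big|\\
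&\le\sum_{j\in J}w_j\,\mathbf E_{N_j}\big|\tilde{\mathbf E}e^{4\mathrm iy\alpha_jN_jQ_I}\big|^2\ \le\ \sum_{i\in I,\,j\in J}w_iw_j\,\Theta_{ij}(y),
\end{aligned}$$
where $\Theta_{ij}(y)=\mathbf Ee^{8\mathrm iy\alpha_i\alpha_jN_iN_j}\ge0$.

By Jensen's inequality, $|\phi(x+\mathrm iy)|^{10}$ is at most a constant times the sum of $\tau^{10}$ and an average of the $\Theta_{ij}(y)^5$. The average is over pairs of light indices, with weights that do not depend on $x$ or $y$. So it suffices to prove the lemma with a single $\Theta_{ij}^5$ in place of $|\phi|^{10}$.

*Step 3: a lattice count.* Let $A\ge B$ be the two parameters $A_i,A_j$, and let $N$ be the variable with parameter $A$. Put $Y=4y/(25\pi m)$ and $\theta=Y/(AB)$. Then
$$B^{-2}\le50m\tau,\qquad\theta\le8/\pi,\qquad\Theta_{ij}=\mathbf Ee^{-B^2(1-\cos2\pi\theta N)} .$$
Inverting $\mathbf Ee^{wN}=e^{A^2(\cosh w-1)}$ along $\operatorname{Re}w=\pm1/A$ gives $\Pr[N=n]\lesssim A^{-1}e^{-|n|/A}$. Hence
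$$\Theta_{ij}\lesssim\frac1A\sum_{(n,l)\in\mathbb Z^2}e^{-|n|/A-B|\theta n-l|}.$$

The points $(n/A,\,B(\theta n-l))$ form a planar lattice of covolume $B/A$. If its shortest non-zero vector has length $\ell$, it has $O(1+r/\ell+r^2A/B)$ points within distance $r$ of the origin. Therefore
$$\Theta_{ij}\lesssim\frac1B+\max_{n\ge1,\ l\in\mathbb Z}\frac1{n+|Yn-lAB|}.$$

Pairs with $|Yn-lAB|\ge Yn/2$ contribute at most $2/Y\lesssim m/y$. Every other pair has $1\le l\le4n$ and $Y\ge2lAB/(3n)$. Let $G(Y)$ be the maximum over these other pairs, or $0$ if there are none. Bounding a maximum by a sum, over our range of $Y$ we get
$$\int G(Y)^5\,\frac{dY}Y\le\sum_{n\ge1}\sum_{l=1}^{4n}\frac{3n}{2lAB}\int_{\mathbb R}\frac{dY}{(n+|Yn-lAB|)^5}\lesssim\frac1{AB}\sum_{n\ge1}\frac{\log(4n)}{n^4}\lesssim m\tau .$$
Thus $\Theta_{ij}^5\lesssim(m/y)^5+(m\tau)^{5/2}+G^5$. The last two terms have integral $O(m^3\tau)$ against $dy/y$ on $[1,1/\tau]$, as required. □

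## 7. LIMITS OF THE COMPARISON

We first check both ends of the range in Theorem 1.2. Take equal blocks of size $q\ge2$ and $\alpha=(1,1)/\sqrt2$. Then $(S-k)/q$ is a sum of $k/q$ independent variables. Each equals $+1$ or $-1$ with probability $1/(2q)$ apiece, and $0$ otherwise.

*The comparison fails at $t=k+q$.* Fix $q$ and let $k\to\infty$. Symmetry and the local limit theorem give
$$\Pr[S\ge k+q]=\frac12-\frac{q+o(1)}{\sqrt{8\pi k}} .$$
The median of $Z$ is below $k$, so $\Pr[Z\ge k+q]\le\frac12-(q+o(1))/\sqrt{4\pi k}$, which is smaller.

*The comparison fails at $t=k+50k/q$.* Let $q\ge50$, and let $M=k/q^2$ be an integer. Considering the event that exactly $50M$ summands equal $+1$ and the rest vanish, we get
$$\Pr[S\ge t]\ge\binom{qM}{50M}(2q)^{-50M}(1-1/q)^{qM}\ge100^{-50M}e^{-2M}>e^{-233M}.$$
Chernoff's bound gives $\Pr[Z\ge t]\le e^{-2500M/8}$, which is again smaller.

It remains to treat independent entries of density $1/3$.

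**Proof of Theorem 1.3.** Let $x_\pm=t_\pm/k$, which depend only on $\epsilon$. Let $I(x)=(x-1-\log x)/2$ be the rate function of $Z/k$. The definition of $t_0$ gives $I(x_-)=I(x_+)$. Call this value $I^*$. Chernoff's bound yields
$$k^*\le1+\log(2/\delta)/I^* .$$

Normalize the entries to have variance $1$, and let $S'$ be the squared length of the projected vector. For $\alpha=e_1$, the variable $S'$ is three times a binomial variable with parameters $k$ and $1/3$. Its rate function $I_3$ satisfies $I_3(1)=I_3'(1)=0$ and
$$I_3''(x)=\frac1{x(3-x)}<\frac1{2x^2}=I''(x)\qquad(0<x<1).$$
So $I_3(x_-)<I^*$. We can therefore fix $\theta<1$ with $\theta x_+>1$ and
$$I^\circ=\max\{I_3(\theta x_-),\,I(\theta x_+)\}<I^* .$$

Under any non-zero scaling, success means that $S'/k\in[wx_-,wx_+]$, where $w>0$ is determined by the scaling. If $w\ge\theta$, then $e_1$ fails with probability at least $\Pr[S'<\theta x_-k]$. If $w<\theta$, then as $d\to\infty$ the vector $d^{-1/2}(1,\dots,1)$ fails with limiting probability at least $\Pr[Z>\theta x_+k]$.

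Both probabilities are positive for every $k$. By Cramér's theorem, both are at least $e^{-(I^\circ+o(1))k}$. Hence $k\ge(1-o(1))\log(1/\delta)/I^\circ$ as $\delta\to0$, and any positive $\eta<I^*/I^\circ-1$ will do. □

By contrast, blocks of size $3$ have the same density, and for $\epsilon\le c_*/3$ and $\delta\le1/2$ they attain $k^*$ exactly.
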